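# Near-Minimax Model Free Policy Evaluation with an Arbitrary Convex Partial Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent often knows something about the transition probabilities of its environment. We ask how much such knowledge is worth, and whether the agent must estimate a model in order to benefit fully from it. We consider a discounted chain with $S$ states, known rewards and effective horizon $H$, whose transition matrix lies in a given compact convex set. The task is to estimate the return from a given initial distribution. With $n\ge\tilde O(H^2)$ samples per state, we prove that the minimax error equals a Hellinger modulus of continuity of the return, up to universal constant factors and an additive term $\tilde O(H^4/n)$. This accuracy is attained by an algorithm that is model free in the sense of memory: it retains $O(S)$ numbers, and consults the partial model through convex programs. An additive term of order $1/n$ is unavoidable in the characterization. Under uniform mixing, a similar guarantee holds for a single trajectory. For control, we give a linear memory algorithm whose Bellman error approaches a constant multiple of the minimax one, with a sample overhead consisting of logarithmic factors and an additive polynomial in $H$.

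**Keywords:** reinforcement learning, partial models, policy evaluation, minimax estimation, hybrid algorithms

## 1. Introduction

A model based Reinforcement Learning (RL) agent summarizes its experience in an estimate of the transition probabilities. A model free agent keeps only a few numbers for each state. A common argument for the first design is that prior knowledge usually concerns the dynamics, and an agent without a model has no obvious place to put it.

Tamar, Di Castro and Meir (2012) challenged this argument. They assumed that the ratios between some transition probabilities are known, and replaced sampled updates by their conditional means whenever these ratios allowed it. They proved that this lowers the asymptotic error of table based TD(0), and that the gain survives sufficiently small inaccuracies in the ratios. Their benchmark is an agent that ignores the knowledge. The more demanding benchmark is an agent that has the same knowledge, stores all of its data, and uses both optimally.

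We compare with this second agent, and allow the partial model to be *any compact convex set* $\mathcal C$ of transition matrices. Known ratios $p_x(y)$ on a set $K_x$, with tolerance $\varepsilon\ge0$, are the linear constraints

$$|P(y|x)-p_x(y)P(K_x|x)|\le\varepsilon P(K_x|x),\qquad y\in K_x .$$

Other examples are known supports, neighborhoods of an inaccurate simulator, stochastic monotonicity, a known stationary distribution, and unknown rates that enter many rows linearly. The constraints may couple different states.

Let $J(P)$ be the discounted return from a given initial distribution, with known rewards in $[0,1]$ and effective horizon $H$. Let $\omega_n$ be the largest difference in $J$ between two members of $\mathcal C$ that are hard to distinguish from $n$ samples per state. Our main result, Theorem 4, states that for $n\ge\tilde O(H^2)$,

$$\text{minimax error with $n$ samples per state}\ \ge\ \omega_n/12,$$

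$$\text{error of a model free algorithm with $3n$ samples per state}\ \le\ 2\omega_n+\tilde O(H^4/n).$$

The additive term is uniform in $\mathcal C$, and depends on the number of states only through a logarithm. Down to this accuracy, one quantity measures the worth of every convex partial model, and storing an empirical model gains at most a constant factor.

### 1.1 A High-Level Sketch of the Method

TD(0) and its adjoint give rough estimates of the value function and of the discounted occupancy. These define an affine function $\Lambda$ of the transition matrix, which nearly equals $J$ at the true matrix. Affine functions on convex sets can be estimated optimally by a running sum.

The difficulty is that $\Lambda$ need not resemble $J$ elsewhere in $\mathcal C$. Two indistinguishable models may differ greatly in $\Lambda$ and hardly at all in $J$, so $\Lambda$ may be harder to estimate than $J$. We show that every such pair is contradicted by the true dynamics, along the difference of the pair's value functions. Recording each contradiction would take too much memory. Instead, we keep one vector of multiplicative weights over the states, and use it to penalize these pairs when choosing the next term of the running sum. A regret bound shows that the penalties are justified on average.

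### 1.2 Related Work

Defining model free learning by its memory goes back to Strehl et al. (2006). Without prior knowledge, variance reduced methods match the minimax rate of Azar et al. (2013); see Sidford et al. (2018) and Wainwright (2019). Khamaru et al. (2021) give instance dependent guarantees for policy evaluation, and Zurek and Chen (2026) treat the average reward.

Finite sample bounds are known for particular kinds of knowledge. These include linear features (Yang and Wang, 2019), an approximate model (Feng et al., 2019), a few structural parameters (Shen et al., 2023), and additive disturbances (Alharbi et al., 2024). Asymptotically efficient estimators for structured chains are studied by Kessler et al. (2001) and Fan and Glynn (2026). We know of no earlier finite sample characterization for general convex knowledge, even with unlimited memory. Sun et al. (2019) show that structure can give model based methods an exponential advantage, for nonconvex classes and a different notion of model free learning.

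For *affine* functionals on convex classes, the minimax error is governed by the Hellinger modulus (Donoho and Liu, 1991; Polyanskiy and Wu, 2019), and is attained up to a constant by a running sum (Juditsky and Nemirovski, 2009). Section 2 is a version of that theory.

We also use the doubly robust representation of the return (see Uehara et al., 2020), the Prod update of Cesa-Bianchi et al. (2007), and the follow-the-regularized-leader rule (see Shalev-Shwartz, 2012). Multiplicative updates of an occupancy vector appear in primal-dual methods such as that of Wang (2020). The new step is to combine these tools so that the error is controlled by the modulus of the nonlinear functional $J$ itself.

### 1.3 Organization

Section 2 develops the estimation tools without reference to RL. Section 3 defines the problem and the algorithm, and Section 4 proves the main result. Sections 5 and 6 treat a single trajectory and control. Section 7 discusses limitations.

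## 2. Estimation of an Affine Function with Partial Knowledge

A *kernel* is a finite row-stochastic matrix $Q(y|x)$. Fix integers $m_x\ge1$, and let $M=\sum_xm_x$. A *sweep* under $Q$ consists of $m_x$ transitions $(x,y)$ with $y\sim Q(\cdot|x)$ for every row $x$, all independent. The usual synchronous setting is $m_x\equiv1$. Define

$$D(Q,Q')=\sum_xm_x\Big(1-\sum_y\sqrt{Q(y|x)Q'(y|x)}\Big),$$

a weighted squared Hellinger distance, which is continuous and jointly convex. We use the dual norms

$$\|f\|_m^2=\sum_xm_xf(x)^2,\qquad \|d\|_*^2=\sum_xd(x)^2/m_x,$$

and write $\operatorname{sp}(f)=\max f-\min f$. Throughout the paper, $0<\delta\le1/64$ and $L=\log(4/\delta)$.

**Lemma 1** *Let $Q,Q'$ be kernels.*

*(i) For every $f$, $\|(Q'-Q)f\|_m\le\operatorname{sp}(f)\sqrt{2D(Q,Q')}$.*

*(ii) If the segment from $Q$ to $Q'$ is cut into $k$ equal pieces, the endpoints of each piece have $D$ at most $D(Q,Q')/k$.*

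*(iii) Let $n\ge L$ and $D(Q,Q')\le L/(6n)$. Consider two events determined by $n$ sweeps and independent randomization. If one has probability at least $1-\delta$ under $Q$, and the other has probability at least $1-\delta$ under $Q'$, then they intersect.*

**Proof** Call $\sum\sqrt{pq}$ the affinity of distributions $p,q$. Their total variation distance is at most $(2-2\sum\sqrt{pq})^{1/2}$, which gives (i).

The endpoints in (ii) have the form $(1-1/k)\bar Q+Q/k$ and $(1-1/k)\bar Q+Q'/k$ for a common kernel $\bar Q$. The claim follows from convexity.

For (iii), use $1-u\ge4^{-u}$ on $[0,1/2]$. The affinity of the two laws of the data is at least $4^{-nD}>e^{-L/4}\ge2\sqrt\delta$. If the events were disjoint, Cauchy–Schwarz would bound it by $2\sqrt\delta$. ■

The next lemma is the saddle point construction of Juditsky and Nemirovski (2009), with different affine functions for the two tails.

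**Lemma 2** *Let $\mathcal D$ be a nonempty compact convex set of kernels, let $F,G$ be affine, and let $a,\sigma>0$. Suppose that*

$$F(Q')-G(Q)\le2aD(Q,Q')\qquad\text{for all }Q,Q'\in\mathcal D. \tag{1}$$

*Then there are a constant $c$ and a function $\psi$, with $|\psi|\le b=\log(1+2aM/\sigma)$, such that the statistic $Y=c+a\sum_{(x,y)}\psi(x,y)$ of one sweep satisfies, for every $P\in\mathcal D$,*

$$\mathrm E_P\,e^{(F(P)-Y)/a}\le1,\qquad \mathrm E_P\,e^{(Y-G(P)-\sigma)/a}\le1. \tag{2}$$

**Proof** Write $\langle Q,f\rangle=\sum_{x,y}m_xQ(y|x)f(x,y)$, and let

$$\Phi(\psi;Q,Q')=F(Q')-G(Q)+a\langle Q,e^{\psi}-1\rangle+a\langle Q',e^{-\psi}-1\rangle .$$

For $p,q\ge0$, clipping the unconstrained minimizer shows that

$$\min_{|u|\le b}(qe^u+pe^{-u})\le2\sqrt{pq}+(p+q)e^{-b}.$$

By (1), $\min_{|\psi|\le b}\Phi\le2aMe^{-b}\le\sigma$ for each pair. The function $\Phi$ is convex in $\psi$ and affine in $(Q,Q')$. The minimax theorem therefore gives one $\psi$ with $\Phi\le\sigma$ for all pairs.

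Set $c=\max_{Q'\in\mathcal D}\{F(Q')+a\langle Q',e^{-\psi}-1\rangle\}$. For every $P\in\mathcal D$,

$$F(P)-c+a\langle P,e^{-\psi}-1\rangle\le0,\qquad c-G(P)-\sigma+a\langle P,e^{\psi}-1\rangle\le0 .$$

Independence and $\log u\le u-1$ now give (2). ■

## 3. A Model Free Algorithm with a Convex Partial Model

We first specify the environment and the performance criterion, and then describe the algorithm.

### 3.1 Preliminaries

Inequalities, powers and logarithms of vectors are taken entrywise.

#### 3.1.1 RL Environment

The state set $\mathcal X$ has $S$ elements. The reward $r\in[0,1]^S$, the initial distribution $\mu$ and the discount $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$. For a kernel $Q$ on $\mathcal X$, define

$$V_Q=(I-\gamma Q)^{-1}r,\qquad d_Q^\top=\mu^\top(I-\gamma Q)^{-1},\qquad J(Q)=\mu^\top V_Q .$$

A *partial model* is a known compact convex set $\mathcal C$ of kernels containing the true kernel $P$. The agent observes independent sweeps under $P$.

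Off-policy evaluation is included by taking state-action pairs as states. The kernel induced by a fixed target policy is affine in the dynamics, so convexity is preserved.

#### 3.1.2 Risk, Modulus and Coverage

The minimax error $R_n(\delta)$ is the infimum of those $R$ for which some estimator based on $n$ sweeps satisfies

$$\Pr\nolimits_P(|\hat J-J(P)|>R)\le\delta\qquad\text{for all }P\in\mathcal C .$$

The estimator may be randomized, and may use unlimited memory and computation. The *modulus* of the partial model is

$$\omega(t)=\max\{J(Q')-J(Q):\ Q,Q'\in\mathcal C,\ D(Q,Q')\le t\}.$$

By Lemma 1(ii), for $t>0$, integers $k\ge1$ and $Q,Q'\in\mathcal C$,

$$\omega(kt)\le k\,\omega(t),\qquad J(Q')-J(Q)\le\big(1+D(Q,Q')/t\big)\,\omega(t). \tag{3}$$

Let $\beta\le1$ be any known number such that

$$d_Q\le H\beta m,\qquad d_Q^\top(I-\gamma Q')^{-1}\le H^2\beta m^\top\qquad\text{for all }Q,Q'\in\mathcal C. \tag{4}$$

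The choice $\beta=1$ is always valid, so (4) places no restriction on $\mathcal C$. A smaller value expresses good coverage and improves the additive term. Note that (4) implies $\beta\ge1/M$ and $\|d_P\|_*\le H\sqrt\beta$.

#### 3.1.3 A Note on Memory

The memory of an algorithm is everything it retains about the data from one transition to the next. We call an algorithm *model free* if it retains $O(1)$ numbers per state, or per state-action pair in control. The partial model is read-only. Temporary workspace for computing with it is not counted.

### 3.2 The Algorithm

The algorithm has three phases of $n$ sweeps each. Its parameters are

$$\ell=\log\frac{32nM}{\delta},\quad t=\frac Ln,\quad \alpha=\frac{H\ell}{n},\quad \zeta=\frac{H\ell}{\sqrt n},\quad \tau=H\sqrt\beta,\quad \Delta=H^2\zeta^2\sqrt\beta .$$

We assume $n\ge25H^2\ell^2$, that is, $\zeta\le1/5$. In each phase, $\hat P_k$ denotes the empirical kernel of sweep $k$. It enters only through running sums and is never stored.

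#### 3.2.1 The First Two Phases

Starting from zero, run TD(0) in the first phase and its adjoint in the second:

$$v_{k+1}=v_k+\alpha(r+\gamma\hat P_kv_k-v_k),\qquad d_{k+1}=d_k+\alpha(\mu+\gamma\hat P_k^\top d_k-d_k).$$

Let $v=v_n\in[0,H]^S$ and $\hat d=d_n$. Define

$$\rho(Q)=r+\gamma Qv-v,\qquad \Lambda(Q)=\mu^\top v+\hat d^\top\rho(Q),$$

$$\mathcal C_v=\{Q\in\mathcal C:\ \|\rho(Q)\|_\infty\le3H\zeta\}.$$

The set $\mathcal C_v$ is compact and convex. If it is empty, output $0$.

For a pair $z=(Q,Q')\in\mathcal C_v^2$, let $s(z)=D(Q,Q')/t$. Let $g_z$ be the vector $V_{Q'}-V_Q$ with its entries clipped to $[-\tau,\tau]$.

#### 3.2.2 The Third Phase

Set $W_1\equiv1$, $\Gamma=H\tau\sqrt S$ and $K=\lceil(\Gamma/\Delta)^2\rceil$. For $k=1,\dots,n$, let $w=W_k/\|W_k\|_1$ and perform the following steps. Ties are broken by a fixed rule.

*Step 1: find hard pairs.* Start with $\theta=10\Delta$. Write

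$$A(z)=\Lambda(Q')-\Lambda(Q)-\theta s(z),\qquad \|Q\|_w^2=\sum_{x,y}w(x)Q(y|x)^2 .$$

For $j=1,\dots,K$, let $z_j=(Q_j,Q_j')$ maximize over $\mathcal C_v^2$ the concave function

$$\Psi_j(z)=jA(z)+\sum_{i<j}U_i(Q)-\tfrac12\Gamma\sqrt K\,\|Q\|_w^2,\qquad U_i(Q)=\gamma Hw^\top Qg_{z_i}.$$

Check that every pair satisfies

$$J(Q_j')-J(Q_j)\le(\theta-9\Delta)(1+s(z_j)). \tag{5}$$

If one does not, double $\theta$ and generate all the pairs again.

*Step 2: choose a statistic.* Define

$$\phi(Q)=\frac\gamma K\sum_j(Q-Q_j)g_{z_j},\qquad B=\Delta+\frac1K\sum_jA(z_j),$$

$$G(Q)=\Lambda(Q)+B-Hw^\top\phi(Q).$$

Apply Lemma 2 with this $G$ and with $\mathcal D=\mathcal C_v$, $F=\Lambda$, $a=\theta/(2t)$, $\sigma=\Delta$.

*Step 3: update.* Observe sweep $k$, evaluate the statistic $Y_k$, and set

$$W_{k+1}(x)=W_k(x)\Big(1+\frac{\phi(\hat P_k)(x)}{4\tau}\Big). \tag{6}$$

Since $|\phi|\le2\tau$, each factor lies in $[1/2,3/2]$.

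We attach the subscript $k$ to the objects of round $k$. The output is

$$\hat J=\frac1n\sum_{k=1}^n\Big(Y_k-\frac{\theta_k}2\Big).$$

The following lemma shows that the algorithm is well defined.

**Lemma 3** *Step 1 terminates with $\theta\le\theta^*:=2\omega(t)+18\Delta$, and condition (1) holds in Step 2.*

**Proof** By (3), inequality (5) can fail only if $\theta<\omega(t)+9\Delta$. This proves the first claim.

By Cauchy–Schwarz, $U_j$ is $\Gamma$-Lipschitz in $\|\cdot\|_w$. By strong concavity,

$$\Psi_j(z)\le\Psi_j(z_j)-\tfrac12\Gamma\sqrt K\,\|Q-Q_j\|_w^2 .$$

Hence $\max(\Psi_j+U_j)\le\Psi_j(z_j)+U_j(Q_j)+\Gamma/(2\sqrt K)$. Since $\Psi_1\le A$ and $\Psi_{j+1}=\Psi_j+U_j+A$, induction gives

$$\max(\Psi_K+U_K)\le\sum_j\big(A(z_j)+U_j(Q_j)\big)+\tfrac12\Gamma\sqrt K .$$

Divide by $K$, and use $\|Q\|_w\le1$ and $\Gamma/\sqrt K\le\Delta$. We obtain $A(z)+Hw^\top\phi(Q)\le B$ for all $z\in\mathcal C_v^2$. This is (1), because $\theta s(z)=2aD(Q,Q')$. ■

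### 3.3 Memory and Computation

Everything in Steps 1 and 2 is a function of $v$, $\hat d$ and $W_k$, and can be recomputed when needed. The algorithm retains these vectors, a constant number of accumulators per state, and the running sum for $\hat J$. Appendix B shows that $O(\ell)$ bits per number suffice.

The modulus is never computed. One execution of Steps 1 and 2 solves $O(Sn^2\ell)$ convex programs and linear systems, and one convex-concave saddle problem. We treat these as solved exactly. If $\mathcal C$ constrains each row separately, as in Tamar et al. (2012), every program splits into one program per state.

## 4. Minimax Optimality

We now state the main result.

**Theorem 4** *Let $\mathcal C$ be any nonempty compact convex set of kernels on $S$ states. Let $\delta\le1/64$, and let $\beta$ satisfy (4).*

*(a) If $n\ge L$, then $R_n(\delta)\ge\omega(L/n)/12$.*

*(b) If $n\ge25H^2\ell^2$, the algorithm of Section 3.2 uses $3n$ sweeps and $O(S\ell)$ bits of memory. For every $P\in\mathcal C$, with probability at least $1-\delta$,*

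$$|\hat J-J(P)|\le2\,\omega(L/n)+40\Delta\le24R_n(\delta)+40\Delta,\qquad \Delta=\frac{H^4\ell^2\sqrt\beta}{n}.$$

Together with (3), the theorem characterizes the minimax error:

$$\tfrac1{12}\,\omega\big(\tfrac L{3n}\big)\le R_{3n}(\delta)\le6\,\omega\big(\tfrac L{3n}\big)+40\Delta. \tag{7}$$

For a fixed $\mathcal C$ on which $J$ is not constant, $\Delta$ is of lower order than the modulus. Indeed, $J$ then has a nonzero directional derivative at a relative interior point of $\mathcal C$. At that point $D$ grows at most quadratically, so $\omega(L/n)$ is at least of order $n^{-1/2}$.

### 4.1 Proof of the Performance Guarantee

We begin with the accuracy of the first two phases.

**Lemma 5** *With probability at least $1-2(S+n+1)e^{-\ell}$,*

$$P\in\mathcal C_v,\qquad \|\hat d-d_P\|_*\le5H\zeta\sqrt\beta,\qquad |\Lambda(P)-J(P)|\le18\Delta. \tag{8}$$

**Proof** See Appendix A. ■

We now condition on an outcome of these phases that satisfies (8). The next lemma is the central observation. Whenever $\Lambda$ overstates the difference between two models, the excess appears as a discrepancy between one of them and the true kernel.

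**Lemma 6** *For $z=(Q,Q')\in\mathcal C_v^2$, with $s=s(z)$ and $g=g_z$,*

$$\gamma d_P^\top(P+Q)g^2\le2\tau\Delta s, \tag{9}$$

$$\Lambda(Q')-\Lambda(Q)\le J(Q')-J(Q)+\gamma d_P^\top(P-Q)g+6\Delta(1+s). \tag{10}$$

**Proof** Let $f=V_{Q'}-V_Q$ and $h=\gamma(Q'-Q)V_{Q'}$, so that $(I-\gamma Q)f=h$. Since $2L\le\ell^2$, we have $H\sqrt{2D(Q,Q')}\le\zeta\sqrt s$. Lemma 1(i) then gives $\|h\|_m\le\zeta\sqrt s$.

The matrix $(I-\gamma Q)^{-1}/H$ is stochastic, so Jensen's inequality gives $f^2\le p:=H(I-\gamma Q)^{-1}h^2$. Also $\gamma Qp\le p$ and $\gamma d_P^\top P\le d_P^\top$. By (4),

$$\gamma d_P^\top(P+Q)f^2\le2d_P^\top p\le2H^3\beta\|h\|_m^2\le2\tau\Delta s. \tag{11}$$

This implies (9), because $g^2\le f^2$.

Next, $d_P^\top(I-\gamma P)=\mu^\top$ yields the identity

$$d_P^\top h=J(Q')-J(Q)+\gamma d_P^\top(P-Q)f. \tag{12}$$

By the definition of $\Lambda$,

$$\Lambda(Q')-\Lambda(Q)-d_P^\top h=\gamma(\hat d-d_P)^\top(Q'-Q)v+\gamma d_P^\top(Q'-Q)(v-V_{Q'}).$$

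By (8) and Lemma 1(i), the first term on the right is at most $5\Delta\sqrt s$. Since $V_{Q'}-v=(I-\gamma Q')^{-1}\rho(Q')$, we have $\operatorname{sp}(v-V_{Q'})\le6H^2\zeta$. Using $\|d_P\|_*\le H\sqrt\beta$, the second term is therefore at most $6\Delta\sqrt s$.

Finally, $|f-g|\le f^2/(4\tau)$. By (11), replacing $f$ by $g$ in (12) costs at most $\Delta s/2$. As $11\sqrt s+s/2\le6(1+s)$, inequality (10) follows. ■

The discrepancy in (10) is weighted by the unknown vector $d_P$. The update (6) lets us use $Hw_k$ in its place. Let $\bar s_k$ be the average of $s(z_j)$ over the pairs of round $k$.

**Lemma 7** *With conditional probability at least $1-2e^{-\ell}$,*

$$\sum_{k=1}^n(d_P-Hw_k)^\top\phi_k(P)\le2n\Delta+2\Delta\sum_{k=1}^n\bar s_k .$$

**Proof** Let $\eta=1/(4\tau)$, $p=d_P/H$ and $\xi_k=\eta\phi_k(\hat P_k)$. Write $\mathrm E_k$ for expectation given everything before sweep $k$. Then $|\xi_k|\le1/2$ and $\mathrm E_k\xi_k=\eta\phi_k(P)$. By Jensen's inequality and (9),

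$$p^\top\mathrm E_k\xi_k^2\le\frac{2\eta^2}{HK}\sum_j\gamma d_P^\top(P+Q_j)g_{z_j}^2\le\frac{\eta\Delta\bar s_k}{H}.$$

Put $Z_k=\|W_k\|_1$. From (6),

$$\mathrm E_k[Z_{k+1}/Z_k]\le\exp\big(\eta w_k^\top\phi_k(P)\big).$$

By Jensen's inequality and $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$,

$$\mathrm E_k\,e^{-p^\top\log(1+\xi_k)}\le p^\top\mathrm E_k(1+\xi_k)^{-1}\le\exp\big(-\eta p^\top\phi_k(P)+2\eta\Delta\bar s_k/H\big).$$

Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\ell}$,

$$\log Z_{n+1}\le\log S+\eta\sum_kw_k^\top\phi_k(P)+\ell,$$

$$p^\top\log W_{n+1}\ge\eta\sum_kp^\top\phi_k(P)-\frac{2\eta\Delta}H\sum_k\bar s_k-\ell .$$

Since $p^\top\log W_{n+1}\le\log Z_{n+1}$ and $\log S\le\ell$, the sum in the lemma is at most $12H\tau\ell+2\Delta\sum_k\bar s_k$. Finally, $12H\tau\ell=12n\Delta/(H^2\ell)\le2n\Delta$, because $\ell\ge6$. ■

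**Proof (of Theorem 4)** Lemma 1(iii) gives $\omega(L/(6n))\le2R_n(\delta)$, and (a) follows from (3).

For (b), combine (5) and (10). Every pair of round $k$ satisfies

$$A(z_j)\le\theta_k-3\Delta(1+s(z_j))+\gamma d_P^\top(P-Q_j)g_{z_j}.$$

Averaging over $j$ gives $B_k\le\theta_k-2\Delta-3\Delta\bar s_k+d_P^\top\phi_k(P)$. On the event of Lemma 7, therefore,

$$\sum_k\big(G_k(P)-\Lambda(P)\big)=\sum_k\big(B_k-Hw_k^\top\phi_k(P)\big)\le\sum_k\theta_k. \tag{13}$$

Since $P\in\mathcal C_v$, the bounds (2) hold conditionally in every round. By Jensen's inequality they remain true when the denominator $a_k$ is increased to the common value $a^*=\theta^*/(2t)$. Note that $a^*L=n\theta^*/2$. By Markov's inequality, with probability at least $1-2e^{-L}$,

$$\sum_k(\Lambda(P)-Y_k)\le\frac{n\theta^*}2,\qquad \sum_k(Y_k-G_k(P)-\Delta)\le\frac{n\theta^*}2 .$$

With (13) and $\theta_k\le\theta^*$, these give $|\hat J-\Lambda(P)|\le\theta^*+\Delta$. By (8),

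$$|\hat J-J(P)|\le2\omega(t)+37\Delta .$$

Rounding adds at most $\Delta$ (Appendix B). The total failure probability is at most $(2S+2n+4)e^{-\ell}+2e^{-L}\le\delta$. ■

The proof uses only pairs from $\mathcal C_v$. Thus the first bound in (b) also holds with the modulus of the smaller set $\{Q\in\mathcal C:\|V_Q-V_P\|_\infty\le6H^2\zeta\}$.

### 4.2 The Additive Term

For affine functionals the modulus determines the minimax error at every scale. For the return it does not. The next result shows that the dependence of the additive term in (7) on $n$ and $\beta$ is correct up to logarithms.

**Proposition 8** *For all integers $n,k\ge1$ there is a problem with $\gamma=1/2$ and a convex partial model, satisfying (4) with $\beta=1/k$, such that*

$$R_n(\delta)\ge\frac{\sqrt\beta}{8n},\qquad \omega(L/n)\le\frac{\sqrt{\beta L}}{n^{3/2}} .$$

**Proof** See Appendix C. ■

## 5. Learning from a Single Trajectory

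Suppose that the agent has no simulator, and observes one trajectory from a fixed initial state. Let $R^{\rm traj}_N(\delta)$ be the minimax error over $\mathcal C$ of unrestricted estimators that observe $N$ transitions.

**Assumption 9** *There are known numbers $\pi_{\min}>0$ and $\kappa$, and a known integer $t_{\rm mix}\ge1$, such that every $Q\in\mathcal C$ has a stationary distribution $\pi_Q$ satisfying*

$$\pi_Q\ge\pi_{\min},\qquad \mu\le\kappa\pi_Q,\qquad \tfrac12\pi_Q(y)\le Q^{t_{\rm mix}}(y|x)\le2\pi_Q(y)\quad\text{for all }x,y.$$

The stationary distribution itself is unknown, and may vary over $\mathcal C$.

**Theorem 10** *There is a universal constant $c$ with the following property. Let Assumption 9 hold, let $\delta\le1/128$ and $\ell_N=\log(N/\delta)$, and suppose that*

$$N\pi_{\min}\ge c\,t_{\rm mix}(t_{\rm mix}+H^2)\,\ell_N^3 .$$

*Then there is an algorithm that uses $O(S\ell_N)$ bits of memory and at most $500N$ transitions, such that for every $P\in\mathcal C$, with probability at least $1-\delta$,*

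$$|\hat J-J(P)|\le c\,R^{\rm traj}_N(\delta)+\frac{c\,H^4\ell_N^{5/2}}{N}\sqrt{\frac{\kappa\,t_{\rm mix}}{\pi_{\min}}}\ .$$

**Proof** See Appendix D. ■

For example, let $\pi_{\min}$ be of order $1/S$, and let $\kappa$, $t_{\rm mix}$ and $H$ be bounded. The additive term is then $\tilde O(\sqrt S/N)$. It falls below $N^{-1/2}$ after $\tilde O(S)$ transitions, long before a general dense kernel can be learned.

## 6. Q-Learning with a Convex Partial Model

Now let the rows of a kernel be indexed by state-action pairs $(x,u)\in\mathcal X\times\mathcal U$, with known rewards $r(x,u)\in[0,1]$. Section 2 applies without change. For an action-value vector $q$, define

$$v_q(x)=\max_uq(x,u),\qquad \mathcal T_Qq=r+\gamma Qv_q .$$

Define $R^{\rm B}_n(\delta)$ as we defined $R_n(\delta)$, with the Bellman error $\|\mathcal T_P\hat q-\hat q\|_\infty$ as the loss.

**Theorem 11** *Let $\mathcal C$ be any nonempty compact convex set of such kernels, let $n\ge24H^2L$, and let $T\ge1$ be an integer. Put $\ell'=\log(2nMT/\delta)$. There is an algorithm that retains $O(S|\mathcal U|)$ numbers and uses $O\big(T\ell'(n+H^5\log 2H)\big)$ sweeps, such that for every $P\in\mathcal C$, with probability at least $1-\delta$,*

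$$\|\mathcal T_P\hat q-\hat q\|_\infty\le6R^{\rm B}_n(\delta)+2^{-T}.$$

**Proof** See Appendix E. ■

The algorithm follows the recentering scheme of Sidford et al. (2018) and Wainwright (2019), with Lemma 2 supplying the estimate at each center.

Let $q_P^*$ be the optimal action-value vector. Every $q$ satisfies

$$\|q-q^*_P\|_\infty\le H\|\mathcal T_Pq-q\|_\infty\le2H\|q-q_P^*\|_\infty .$$

Hence the error of $\hat q$ as an estimate of $q^*_P$ is at most $12H$ times the minimax error for $n$ sweeps, plus $H2^{-T}$.

## 7. Discussion and Future Work

For estimating the return of a policy, convex knowledge of the dynamics can be used without storing an empirical model. A model free algorithm matches every other estimator up to constant factors and an additive term $\tilde O(H^4/n)$. This covers the exact and the inaccurate partial models of Tamar et al. (2012), at every level of inaccuracy.

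Our guarantees concern samples and retained memory. Each update is far more expensive than a TD update, and for coupled constraints it may need a large temporary workspace. Finding cheap updates for particular partial models is a natural next step.

We have not optimized the power of $H$ in the additive term. Proposition 8 shows that such a term is needed when comparing with the modulus. It does not show that one is needed when comparing model free algorithms with $R_n(\delta)$, and that question remains open.

In control, our constant factor guarantee is for the Bellman error. We do not know whether the factor $H$ in estimating $q_P^*$ can be removed with linear memory, or whether a similar theorem holds for the suboptimality of the learned policy.

## Appendix A. Proof of Lemma 5

We use a form of an inequality of Pinelis (1994), and include its short proof.

**Lemma 12** *Let $\xi_i$ be martingale differences in a Euclidean space, with $\|\xi_i\|\le c_i$. Suppose that the $c_i$ are predictable and $\sum_ic_i^2\le b^2$ for a constant $b$. Then $\|\sum_i\xi_i\|\le b\sqrt{2\ell}$ with probability at least $1-2e^{-\ell}$.*

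**Proof** Fix $\lambda>0$ and a vector $y$, and let $\xi$ have mean zero and norm at most $c$. The variable $\|y\|^2+c^2+2\langle y,\xi\rangle$ is at least $\|y+\xi\|^2$. It lies between $(\|y\|-c)^2$ and $(\|y\|+c)^2$, and its mean is the midpoint of this interval. As $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex,

$$\mathrm E\cosh(\lambda\|y+\xi\|)\le\cosh(\lambda\|y\|)\cosh(\lambda c)\le\cosh(\lambda\|y\|)\,e^{\lambda^2c^2/2}.$$

Apply Markov's inequality to the resulting supermartingale, with $\lambda=\sqrt{2\ell}/b$. ■

**Proof (of Lemma 5)** Put $\lambda=1-\ell/n$. Then $(1-\alpha)I+\alpha\gamma P=\lambda\Pi$ for a stochastic matrix $\Pi$, and

$$\lambda^n\le e^{-\ell}\le\zeta\sqrt\beta/2048,\qquad \alpha^2\sum_{i\ge0}\lambda^{2i}\le\zeta^2/\ell .$$

In the first phase,

$$v-V_P=-(\lambda\Pi)^nV_P+\sum_{j<n}\alpha\gamma(\lambda\Pi)^{n-1-j}(\hat P_j-P)v_j .$$

Each coordinate of the $j$th summand is a martingale difference bounded by $\alpha\lambda^{n-1-j}H$. By Lemma 12, except with probability $2Se^{-\ell}$,

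$$\|v-V_P\|_\infty\le\sqrt2H\zeta+He^{-\ell}\le\tfrac32H\zeta .$$

Since $\rho(P)=(I-\gamma P)(V_P-v)$, this gives $P\in\mathcal C_v$. Condition on such an outcome.

In the second phase, $d_k=\bar d_k+X_k$, where

$$\bar d_k=d_P-(\lambda\Pi^\top)^kd_P=\alpha\sum_{i<k}(\lambda\Pi^\top)^i\mu,$$

$$X_k=\sum_{j<k}\alpha\gamma(\lambda\Pi^\top)^{k-1-j}(\hat P_j-P)^\top d_j .$$

We have $0\le\bar d_k\le d_P$, so $\|\bar d_k\|_*\le H\sqrt\beta$. Let $\tilde X_k$ be $X_k$ with its $j$th summand deleted whenever $\|d_j\|_*>2H\sqrt\beta$.

A transition $(x,y)$ of a retained sweep $j$ contributes a martingale difference to $\tilde X_k$. This contribution is a difference of two probability vectors, multiplied by the coefficient $\alpha\gamma\lambda^{k-1-j}d_j(x)/m_x$. The squares of the coefficients sum to at most $4H^2\beta\zeta^2/\ell$.

A difference of probability vectors has $\|\cdot\|_*$ norm at most $\sqrt2$. Its inner product with $\rho(P)$ is at most $6H\zeta$ in absolute value. By Lemma 12, except with probability $2(n+1)e^{-\ell}$,

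$$\|\tilde X_k\|_*\le4H\zeta\sqrt\beta\quad\text{for all }k\le n,\qquad |\tilde X_n^\top\rho(P)|\le12\sqrt2\,\Delta .$$

On this event, induction on $k$ gives $X_k=\tilde X_k$ and $\|d_k\|_*\le(1+4\zeta)H\sqrt\beta\le\frac95H\sqrt\beta$.

Finally, $\|\bar d_n-d_P\|_*\le\|\bar d_n-d_P\|_1\le He^{-\ell}$, and $\Lambda(P)-J(P)=(\hat d-d_P)^\top\rho(P)$. The remaining two bounds in (8) follow. ■

## Appendix B. Finite Precision

We always have $0\le v_k\le H$, $d_k\ge0$ and $\|d_k\|_1\le H$. Thus $\theta_k$, $a_k$, $\Lambda$ and $G_k$ have magnitude $e^{O(\ell)}$. The same holds for $Y_k$ and its partial sums. Indeed, $\psi$ is bounded as in Lemma 2, and (2) places the mean of $Y_k$ under any $Q\in\mathcal C_v$ between $\Lambda(Q)$ and $G_k(Q)+\Delta$. The weights satisfy $|\log W_k|=O(n)$ and are stored in floating point.

With $O(\ell)$ bits per number, we can therefore round downward so that each sweep differs from the exact update by at most:

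- $e^{-\ell}/n$ in the $\ell_1$ norm of $v_k$ and of $d_k$, both kept nonnegative;
- $1/n$ in each entry of $\log W_k$;
- $\Delta$ in $Y_k-\theta_k/2$.

The martingale decompositions in Appendix A remain valid for the rounded iterates, with an extra term of norm at most $e^{-\ell}$. This fits within the slack of each bound there.

In Lemma 7, rounding down preserves the upper bound on $\log Z_{n+1}$ and weakens the lower bound by at most $1$. This is absorbed because $\log S+1\le\ell$. Rounding the final sum changes $\hat J$ by at most $\Delta$.

## Appendix C. Proof of Proposition 8

Let $\varepsilon=1/(4n\sqrt k)$ and $s=32n^2k$. The chain has a root, $s$ middle states and two absorbing states, and it starts at the root. One absorbing state has reward $1$, and all other rewards are zero.

The root moves to middle state $i$ with probability $p_i$. State $i$ moves to the rewarding state with probability $1/2+e_i$, and otherwise to the other absorbing state. The partial model consists of all such kernels with $p_i\le2/s$ and $|e_i|\le\varepsilon$. Take $m_x=1$ at the middle states and $m_x=k$ elsewhere. Then (4) holds with $\beta=1/k$, and $J=1/4+p^\top e/2$.

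We have $\|p\|_2\le\sqrt{2/s}=\varepsilon$. By Lemma 1(i), two models with $D\le t$ satisfy

$$2(J'-J)=(p'-p)^\top e'+p^\top(e'-e)\le3\varepsilon\sqrt{2t}.$$

Hence $\omega(t)\le\sqrt{\beta t}/n$.

For the lower bound, pair the middle states. Give the two members of each pair opposite signs $\xi_i=\pm1$, uniformly and independently across pairs. For $b=\pm1$, let $p_i=(1+\xi_i)/s$ and $e_i=b\varepsilon\xi_i$. Then $J=1/4+b\varepsilon/2$. We compare the laws of the data for the two values of $b$, averaged over $\xi$.

The $nk$ transitions from the root have the same law in both cases. They reveal the signs of at most $nk$ pairs. Given these transitions, the remaining signs are independent and uniform, so the data from the remaining pairs do not depend on $b$.

The revealed pairs supply at most $2n^2k$ Bernoulli observations, each with affinity $\sqrt{1-4\varepsilon^2}\ge1-4\varepsilon^2$. The total affinity is thus at least $1-8n^2k\varepsilon^2=1/2>2\sqrt\delta$. As in Lemma 1(iii), $R_n(\delta)\ge\varepsilon/2$. ■

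## Appendix D. Proof of Theorem 10

We extract sweeps from the trajectory and apply Theorem 4 to a convex subset of $\mathcal C$. On that subset, sweeps can in turn simulate a trajectory. Let $N_0=\lceil128\,t_{\rm mix}\ell_N/\pi_{\min}\rceil$, which is at most $N$ when $c$ is large.

*Visit counts.* Consider a window of $N'\ge N_0$ steps under any $Q\in\mathcal C$, from any starting state. Except with probability $\delta/(16N)$,

$$N'\pi_Q(y)/8\le\#\{\text{visits to }y\}\le5N'\pi_Q(y)\qquad\text{for all }y. \tag{14}$$

To see this, discard the first $t_{\rm mix}\le N'\pi_{\min}$ steps, and split the rest into residue classes modulo $t_{\rm mix}$. Each class has between $N'/(2t_{\rm mix})$ and $N'/t_{\rm mix}$ elements. Along a class, the conditional probability of visiting $y$ lies in $[\pi_Q(y)/2,2\pi_Q(y)]$.

By Chernoff bounds, the count in a class lies between $N'\pi_Q(y)/(8t_{\rm mix})$ and $4N'\pi_Q(y)/t_{\rm mix}$, except with probability $2e^{-N'\pi_{\min}/(32t_{\rm mix})}\le2(\delta/N)^4$. A union bound over the $St_{\rm mix}\le N$ cases proves (14).

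*A convex restriction.* Let $\nu$ be the empirical distribution of $x_0,\dots,x_{N-1}$. By (14), we may assume $\pi_P/8\le\nu\le5\pi_P$. Put $\varepsilon=1/(2\max\{t_{\rm mix},H\})$, and define

$$\mathcal C_\nu=\{Q\in\mathcal C:\ \nu^\top Q\le(1+\varepsilon)\nu^\top\}.$$

Fix $y$, and let $X\le N\nu(y)+1$ count the visits to $y$ at times $1,\dots,N$. Its compensator is $X'=N(\nu^\top P)(y)$, and $\mathrm E\exp(-\lambda X+(1-e^{-\lambda})X')\le1$ for $\lambda>0$. Take $\lambda=\varepsilon/3$. Except with probability $e^{-2\ell_N}$,

$$X'\le(1+\varepsilon/3)(X+6\ell_N/\varepsilon)\le(1+\varepsilon)N\nu(y),$$

where the last step uses the assumption on $N$. Thus $P\in\mathcal C_\nu$, outside a further event of probability at most $\delta/4$.

Every $Q\in\mathcal C_\nu$ satisfies

$$\pi_Q^\top\le2\nu^\top Q^{t_{\rm mix}}\le4\nu^\top,\qquad \mu\le4\kappa\nu,\qquad \nu^\top(I-\gamma Q)^{-1}\le2H\nu^\top. \tag{15}$$

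*Sweeps from the trajectory.* Set $m_x=\lceil N_0\nu(x)\rceil\le2N_0\nu(x)$ and $n=\lceil N/N_0\rceil$. To form a sweep, run the chain until every state $x$ has been left $m_x$ times, and use the first $m_x$ departures from each state. By the strong Markov property, this produces independent sweeps under $P$. It requires one counter per state.

By (14), each sweep ends within $80N_0$ steps, except with probability $\delta/(16N)$. The algorithm therefore needs at most $N+240nN_0\le481N$ transitions, and it outputs $0$ if it exceeds this budget. All the uses of (14) fail with total probability at most $\delta/4$.

By (15), condition (4) holds on $\mathcal C_\nu$ with $\beta=\min\{1,16\kappa/N_0\}$. Apply Theorem 4(b) to $\mathcal C_\nu$ with $\delta/2$ in place of $\delta$. Since $nM\le4N$, we have $\ell\le3\ell_N$, and the condition on $n$ holds for large $c$. Writing $\omega_\nu$ for the modulus of $\mathcal C_\nu$, with overall probability at least $1-\delta$ the error is at most

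$$2\,\omega_\nu\big(\log(8/\delta)/n\big)+O\big(H^4\ell_N^2\sqrt{\kappa N_0}/N\big).$$

*A trajectory from sweeps.* For $Q\in\mathcal C_\nu$, a sample of $20n$ sweeps contains at least $20N\nu(x)\ge5N\pi_Q(x)$ successors of each state $x$. Using them in order simulates $N$ steps of the chain. By (14), they run out with probability at most $\delta$.

Every trajectory estimator thus gives a sweep estimator on $\mathcal C_\nu$ with the same accuracy and failure probability $2\delta$. By Theorem 4(a),

$$\omega_\nu\big(\log(2/\delta)/(20n)\big)\le12R_N^{\rm traj}(\delta).$$

By (3), $\omega_\nu(\log(8/\delta)/n)\le480R^{\rm traj}_N(\delta)$, which completes the proof. ■

## Appendix E. Proof of Theorem 11

Write $R=R_n^{\rm B}(\delta)$ and $t_0=L/(6n)$, so that $H\sqrt{2t_0}\le1/8$. All norms in this appendix are maximum norms.

The algorithm runs $T$ epochs. It maintains a vector $q$ and a number $b>0$ with $\|\mathcal T_Pq-q\|\le b$, starting from $q=0$ and $b=1$. It suffices to show that each epoch replaces $b$ by a valid bound of at most $3R+b/2$.

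*The modulus of the residual.* The map $e(Q)=\mathcal T_Qq-q$ is affine in $Q$. Hence $\mathcal D=\{Q\in\mathcal C:\|e(Q)\|\le b\}$ is compact and convex, and it contains $P$. The algorithm computes

$$\theta=b/16+\max\{\|e(Q')-e(Q)\|:\ Q,Q'\in\mathcal D,\ D(Q,Q')\le t_0\}.$$

Take a pair in this maximum and any $R'>R$. By Lemma 1(iii), some vector $q^\circ$ has Bellman error at most $R'$ under both kernels. Comparing $q$ and $q^\circ$ with $q_Q^*$ gives $\|q-q^\circ\|\le H(b+R')$. By Lemma 1(i),

$$\|e(Q')-e(Q)\|\le\gamma\|(Q'-Q)v_{q^\circ}\|+\|(Q'-Q)(v_q-v_{q^\circ})\|\le2R'+\frac{b+R'}4 .$$

Therefore $\theta\le3R+5b/16$.

*Estimating the residual.* By Lemma 1(ii), each coordinate $F$ of $e$ satisfies

$$F(Q')-F(Q)\le\theta\big(1+D(Q,Q')/t_0\big)\qquad\text{on }\mathcal D^2 .$$

Apply Lemma 2 with $G=F+\theta$, $a=\theta/(2t_0)$ and $\sigma=b/16$. Average the statistic over $\lceil\ell'/t_0\rceil$ sweeps, subtract $\theta/2$, and clip to $[-b,b]$. By (2) and Markov's inequality, the result is within $\theta+b/16$ of $F(P)$, except with probability $2e^{-\ell'}$.

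All coordinates use the same sweeps, with one running sum each. Call the resulting vector $\hat e$.

*Solving the recentered equation.* The map

$$\mathcal G(f)=\hat e+\gamma P(v_{q+f}-v_q)$$

is a $\gamma$-contraction. Iterate it $j_0=\lceil H\log32H\rceil$ times from $f=0$, each time replacing $P$ by the average of $\lceil2048H^4\ell'\rceil$ fresh sweeps.

The iterates and the fixed point all have norm at most $Hb$. By Hoeffding's inequality, each coordinate of each step has sampling error at most $b/(32H)$, except with probability $2e^{-\ell'}$. The last iterate $f$ is then within $\gamma^{j_0}Hb+b/32\le b/16$ of the fixed point, so $\|\mathcal G(f)-f\|\le b/8$. Consequently,

$$\|\mathcal T_P(q+f)-(q+f)\|=\|e(P)-\hat e+\mathcal G(f)-f\|\le\theta+\frac{3b}{16}\le3R+\frac b2 .$$

Replace $(q,b)$ by $(q+f,\ \theta+3b/16)$.

After $T$ epochs, $b\le6R+2^{-T}$. Since $j_0+1\le n$, the total failure probability is at most $2nMTe^{-\ell'}=\delta$. If a failure makes $\mathcal D$ empty, the algorithm stops. Each epoch uses $O(\ell'(n+H^5\log2H))$ sweeps. ■
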